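# Optimal Stopping of Sensor Preprocessing in Real-time Estimation for Fast-Sampling Processing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor that computes longer sends a better measurement, but sends it later. Existing designs give each sensor a deadline and switch some sensors off to relieve the fusion center. We optimize instead over all causal rules that use a sample's partial results, and feedback from the center, to decide when to stop and whether to transmit. The plant is linear and Gaussian, of any dimension. The sensors are heterogeneous, with scalar outputs and lossy links. Each sample is processed separately and sent at most once, and the fusion delay is set by the average fusion load.

We give three results. First, a convex program, combined with a search over one scalar, bounds the error of every policy and every nonlinear estimator from below, at every sampling period $\Delta$. Second, threshold rules attain this bound up to $O(\Delta^{1/4})$. Third, for scalar plants in the fast-sampling limit, switching a sensor off is never optimal, and deadlines can be worse than thresholds by an arbitrary factor. For $N$ identical sensors tracking a Brownian motion, with precision linear in computing time, the optimal excess error decays as $(\ln N)^{-1/4}$ with an explicit constant, whereas deadlines have an error floor.

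## I. Introduction

Cameras, robots and other networked devices increasingly process their own data before reporting to a central estimator. Ballotta, Schenato and Carlone [1] modeled the price of doing so. Longer preprocessing makes a measurement more precise but older, and every active sensor lengthens the fusion step. They found the best common deadline for identical sensors observing a scalar plant. For general networks they chose sensors and deadlines greedily and left guarantees open. They also concluded that using all sensors is in general suboptimal.

Behind their problem lies a more basic one: what is the smallest real-time error that a given network can achieve? A deadline ignores the partial results of an anytime algorithm. If these already contradict the prediction, the sample is worth reporting at once. Otherwise it may be better to refine it further, or to drop it. Such rules make the optimal filter nonlinear, make silence informative, and couple the decisions of the sensors. We show that the enlarged problem nevertheless has an exact solution in the fast-sampling limit.

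**Related work in sensing design** mostly uses decisions that do not depend on the measured values. Budgeted Kalman sensor selection has no polynomial-time constant-factor approximation unless P = NP [2]; see [3] for a recent survey. Processing modes are adapted to the estimation accuracy by reinforcement learning in [4]. Le Ny, Feron and Dahleh [5] showed that fast switching attains a convex bound for continuous-time sensor scheduling. Their result is the closest in form to ours, but it has neither processing latency nor sensors that inspect their data.

**Related work in sequential and event-based estimation** supplies several of our ingredients. Data-dependent stopping goes back to Wald [6], and was applied to anytime algorithms in [7]. Hajek, Mitzel and Yang [8] used Riesz's inequality to prove that thresholds are optimal for reporting a perfectly observed random walk. Lemma 1 adapts their argument. Threshold sampling of a scalar diffusion is studied in [9].

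Censoring, the one-checkpoint case of our rules, has been used for detection [10], parameter estimation [11] and approximate Kalman filtering [12], [13]. The logarithmic gain from reporting extreme samples appears in a static setting in [14]. Our lower bound is of van Trees type [15], and treats feedback in the spirit of [16]. To our knowledge, matching bounds were not known for a network of noisy sensors that choose their own latencies.

**This paper makes three contributions**, all within the model of Section II. First, we bound every causal policy by a finite-dimensional program that is convex for each fusion delay. Second, we attain that bound as $\Delta\to0$ (Sections III–V). Deadlines and switched-off sensors correspond to the vertices of the design space. Third, we give conditions under which these vertices are suboptimal, and quantify the loss for scalar plants (Section VI).

## II. Sequential Preprocessing: Problem Formulation

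### A. Components of the Network

We write $|\cdot|$ for the Euclidean or Frobenius norm. All primitive random variables below are mutually independent.

**Dynamical system:** The state $x_t\in\mathbb R^n$ obeys
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad t\ge0,$$
where $w$ is a standard Brownian motion in $\mathbb R^n$, $x_0$ is centered Gaussian, and $(A,B)$ is stabilizable.

**Nodes:** Sensor $i\in\{1,\dots,N\}$ observes the scalar $C_ix_t$. The plant is detectable from all sensors together. At each time $k\Delta$, $k\ge0$, sensor $i$ takes a sample and starts *job* $(i,k)$. The job has *checkpoints* after computing times $0<\tau_{i1}<\dots<\tau_{iM}$, with precisions $0<g_{i1}<\dots<g_{iM}$. At checkpoint $j$ it holds
$$Y_{ikj}=\sqrt\Delta\,g_{ij}\,C_ix_{k\Delta}+W_{ik}(g_{ij}),\tag{1}$$
where $W_{ik}$ is a standard Brownian motion.

Thus $Y_{ikj}/(\sqrt\Delta\,g_{ij})$ estimates $C_ix_{k\Delta}$ with variance $1/(\Delta g_{ij})$. The choice $g_{ij}=\tau_{ij}/b_i$ gives the noise intensity $b_i/\tau$ of [1], and any increasing law is allowed. The joint law in (1) holds whenever the successive estimates are jointly Gaussian and unbiased, and none can be improved by combining it with the earlier ones.

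**Communication network:** A job that stops at checkpoint $j$ sends $(i,k,j)$ and $Y_{ik1},\dots,Y_{ikj}$. The message arrives at time $k\Delta+d_{ij}$ if $\gamma_{ik}=1$, where $\gamma_{ik}$ is Bernoulli with mean $\lambda_i>0$. Otherwise it is lost without trace.

We assume that $d_{ij}\ge\tau_{ij}$ and that $d_{ij}$ is nondecreasing in $j$. This covers both models of [1], namely $d=\tau+\tau_c$ and $d=\tau+c/\tau$ with $\tau\ge\sqrt c$. In the latter, a deadline below $\sqrt c$ is both less precise and slower than $\sqrt c$.

**Fusion center:** A message from checkpoint $j$ has fusion time $f_{ij}\ge0$. Let $T_{ik}\in\{1,\dots,M,\infty\}$ be the stopping index of job $(i,k)$. The value $\infty$ means that the sample is dropped, and $f_{i\infty}=0$. The center operates with a fusion delay $F$ that covers its average load:
$$F\ge\limsup_{\bar k\to\infty}\frac1{\bar k}\sum_{k<\bar k}\sum_i\mathbb E f_{iT_{ik}}.\tag{2}$$
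For fixed deadlines, the right side is the additive fusion delay of [1].

### B. Policies and Cost

**Policies:** All devices share a random seed. At time $k\Delta+\tau_{ij}$, a running job decides whether to stop. The decision is any measurable function of the seed, of $Y_{ik1},\dots,Y_{ikj}$, and of all messages that reached the center strictly earlier. The estimate $\hat x_t$ is any measurable function of $t$, the seed, and the messages received by time $t-F$. Neither linearity nor stationarity is required.

**Problem 1.** Find the infimum $J_\Delta$, over all policies and all $F$ satisfying (2), of
$$\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E|x_t-\hat x_t|^2\,dt .$$

*Remark 1 (Scope).* As in [1] and [4], samples are processed separately: a job does not read the partial results of other jobs. The load model needs a restriction of this kind, since a sensor that merged many samples into one message could make its load negligible. A vector sensor with independent noise components can be entered as several scalar sensors. Joint stopping rules for its components are not covered.

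## III. Single-Sample Analysis

Fix a sensor, drop its index, and write $W_j=W(g_j)$. A *threshold rule* with levels $a_j\in[0,\infty]$ stops at
$$T^*=\min\{j:|W_j|\ge a_j\},\qquad\min\emptyset=\infty.$$

Let $\mathcal P=\{p\in\mathbb R_+^M:\sum_jp_j\le1\}$. For each $p\in\mathcal P$, the levels can be chosen one after another so that $\mathbb P(T^*=j)=p_j$. Indeed, on $\{T^*\ge j\}$ the variable $W_j$ has a positive density, unless that event is null. The resulting rule is almost surely unique. Define
$$q_j(p)=\mathbb E[W_j^2;\,T^*=j],\qquad I_j(p)=\sum_{l\le j}q_l(p),\qquad I_0=0 .$$

The number $q_j$ will be the information rate delivered through checkpoint $j$. The vertex $p=e_j$ is a deadline, with $q_j=g_j$. The vertex $p=0$ switches the sensor off.

**Lemma 1 (Thresholds dominate at every age).** *Let $T$ be a possibly randomized stopping index of $(W_j)$, with law $p$. Put $\mu_j=\mathbb E[W_j\mid T>j]$, or $\mu_j=0$ if this event is null. Then, for every $j$,*
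$$\sum_{l\le j}\mathbb E[W_l^2;\,T=l]+\mu_j^2\,\mathbb P(T>j)\le I_j(p).\tag{3}$$
*Each $I_j$ is continuous and concave on $\mathcal P$.*

*Proof.* See Appendix A. ∎

The left side of (3) is the Fisher information available after checkpoint $j$. Its second term is the information carried by silence. A symmetric threshold rule has no such term, yet it dominates every rule with the same latency distribution, at all checkpoints simultaneously.

## IV. Network Analysis

### A. The Cost of a Design

Given rates $q=(q_{ij})\ge0$ and a fusion delay $F$, introduce independent *virtual sensors*
$$dy_{ij}=C_ix_t\,dt+(\lambda_iq_{ij})^{-1/2}dv_{ij}.$$
Here the $v_{ij}$ are standard Brownian motions, sensor $(i,j)$ has delay $d_{ij}+F$, and pairs with $q_{ij}=0$ are omitted. Let $\Phi(q,F)$ be the steady-state Kalman–Bucy error with these sensors. To compute it, put
$$\Gamma(s)=\sum_{d_{ij}+F\le s}\lambda_iq_{ij}C_i^\top C_i,\qquad D=F+\max_{i,j}d_{ij},$$
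and integrate
$$-\frac{dP}{ds}=AP+PA^\top+BB^\top-P\Gamma(s)P\tag{4}$$
from age $s=D$ to $s=0$. The initial value is the stabilizing equilibrium for $\Gamma(D)$. Then $\Phi=\operatorname{tr}P(0)$. We set $\Phi=\infty$ if $(A,\Gamma(D))$ is not detectable.

For a square-integrable $U:[0,\infty)\to\mathbb R^{n\times n}$ with bounded support, define
$$Z_U(s)=\int_s^\infty e^{A(v-s)}BU(v)\,dv,$$
$$\ell(U)=2\operatorname{tr}Z_U(0)-\int_0^\infty|U|^2,\qquad G_i^U(d)=\int_d^\infty|C_iZ_U(s)|^2ds .$$

**Lemma 2 (Variational form).**
$$\Phi(q,F)=\sup_U\Big\{\ell(U)-\sum_{i,j}\lambda_iq_{ij}\,G_i^U(d_{ij}+F)\Big\}.\tag{5}$$
*In particular, $\Phi$ is convex and nonincreasing in $q$, and nondecreasing in $F$. For $0<c\le1$ and $h\ge0$,*
$$\Phi(cq,F)\le\frac{\Phi(q,F)}c,\qquad\Phi(q,F+h)\le e^{2|A|h}\big(\Phi(q,F)+h|B|^2\big).\tag{6}$$

*Proof.* See Appendix B. ∎

A *design* is a tuple $p=(p_1,\dots,p_N)\in\mathcal P^N$ of stopping laws. Let $q(p)$ collect the rates of the corresponding threshold rules, and set
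$$\phi(p)=\sum_{i,j}f_{ij}p_{ij},\qquad J(p)=\Phi\big(q(p),\phi(p)\big),\qquad J^*=\inf_{p\in\mathcal P^N}J(p).$$
Minimizing $J$ over the vertices of $\mathcal P^N$ is the continuous-time counterpart of the sensor and deadline selection problem of [1].

### B. Main Result

**Theorem 1 (Optimal estimation with sequential preprocessing).** *In the model of Section II, $J^*$ is finite and attained, and the following hold.*

1. *For every $\Delta>0$, every policy costs at least $J(\bar p)\ge J^*$, where $\bar p$ is any limit point of its time-averaged stopping laws.*
2. *For every design with $J(p)<\infty$, there is a policy with cost at most $J(p)+O(\Delta^{1/4})$ as $\Delta\to0$. All but a fraction $O(\sqrt\Delta)$ of its jobs apply the thresholds of $p$ to their partial results, centered at a prediction.*
3. *We have $J^*=\min_{F\ge0}V(F)$, where*
$$V(F)=\min\big\{\Phi(q(p),F):\ p\in\mathcal P^N,\ \phi(p)\le F\big\}\tag{7}$$
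*is a convex program in $NM$ variables.*

*Consequently,*
$$J^*\le J_\Delta\le J^*+O(\Delta^{1/4}).$$
*The implied constants depend on the plant, the sensors and the design.*

*Proof.* See Appendix B for attainment and part 3, Appendix C for part 1, and Appendix D for part 2. ∎

*Remark 2 (What the optimal policy needs).* The lower bound allows instantaneous feedback and arbitrary estimators. The policy that attains it sends one labeled real number per message, and its final estimate comes from a fixed linear filter. Feedback only supplies a coarse prediction at which to center the thresholds. If $A$ is Hurwitz, that prediction can be zero.

## V. A Convex Procedure for the Design

Theorem 1 gives the following procedure.

1. Place a grid of step $h$ on $[0,\sum_i\max_jf_{ij}]$, including its endpoints.
2. Solve (7) for each grid value of $F$, and keep the best design.
3. Recover the thresholds from its stopping laws.

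By (6), the grid loses only $O(h)$. One evaluation of the objective requires the Riccati equation (4), and $M$ scalar convolutions and root searches per sensor.

The program also separates across sensors once age and fusion load are priced.

**Corollary 1 (Decomposition).** *For each $F\ge0$,*
$$V(F)=\sup_{U,\ \nu\ge0}\Big\{\ell(U)-\nu F-\sum_i\max_T\mathbb E\big[\lambda_iG_i^U(d_{iT}+F)\,W(g_{iT})^2-\nu f_{iT};\ T<\infty\big]\Big\}.$$

*Proof.* See Appendix B. ∎

Each inner maximum is a classical scalar optimal stopping problem, solved by backward induction. Every pair $(U,\nu)$ certifies a lower bound on all policies with fusion delay $F$.

## VI. Deadlines vs. Thresholds

### A. Suboptimality of Deadlines and of Sensor Selection

Call a pair $(i,j)$ *useful* at a design $p$ if increasing $q_{ij}$ by one strictly decreases $\Phi(q(p),\phi(p))$. This only asks that more data of that type and age have some value.

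**Theorem 2.** *A design $p$ with $J(p)<\infty$ has $J(p)>J^*$ in each of the following cases.*

1. *Some sensor $i$ is off, and some pair $(i,j)$ is useful.*
2. *Some sensor $i$ has a deadline at a checkpoint $j<M$, with $f_{i,j+1}\le f_{ij}$, and $(i,j+1)$ is useful.*

*For a scalar plant with $B\ne0$, every pair with $C_i\neq0$ is useful. Adding any such sensor therefore strictly decreases $J^*$, whatever its delays and fusion times.*

*Proof.* See Appendix E. ∎

By Theorem 1, the corresponding deadline policies are strictly suboptimal for all small $\Delta$. The loss can be arbitrarily large even with one sensor and no fusion delay. The next result uses the exponential precision law of [1, Appendix B].

**Proposition 1.** *Let $dx_t=x_t\,dt+\sigma\,dw_t$. Take one sensor with $C=\lambda=1$, $g=e^{2\tau}$, $d=\tau$ and $f=0$. Every deadline costs at least $2$. For every $\varepsilon>0$, there are $\sigma>0$ and finitely many checkpoints for which $J^*<\varepsilon$.*

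*Proof.* See Appendix E. ∎

### B. Homogeneous Network: Error vs. Number of Sensors

Let $dx_t=\sigma\,dw_t$ be scalar, with $\sigma>0$. Take $N$ identical sensors with $C=1$, $g=\tau/b$, $d=\tau+\tau_c$, delivery probability $\lambda$, and constant fusion time $f>0$. Let $J_N^*$ be the infimum of $J^*$ over all finite sets of checkpoints, and put
$$\mathcal D=2\sqrt2\,\sigma^{3/2}(fb/\lambda)^{1/4}.$$
The error $\sigma^2\tau_c$ caused by the link delay is unavoidable.

**Theorem 3 (Value of many sensors).** *In this network, every design made of deadlines and switched-off sensors costs at least $\sigma^2\tau_c+\mathcal D$, for every $N$. In contrast,*
$$J_N^*=\sigma^2\tau_c+\big(1+o(1)\big)\frac{\mathcal D}{(2\ln N)^{1/4}}\qquad(N\to\infty).$$

*Proof.* See Appendix F. ∎

The lower bounds apply at every sampling period. The upper bound takes $\Delta\to0$ before $N\to\infty$.

*Example 1.* Suppose the center can afford the load of 5 out of 100 identical sensors. Selecting five sensors gives the information rate $5\lambda g$. Instead, let all 100 report when their standardized result $\xi$ exceeds $1.96$ in absolute value. The average load and the latency are unchanged. The rate becomes $100\lambda g\,\mathbb E[\xi^2;|\xi|>1.96]\approx27.9\lambda g$.

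## VII. Conclusions and Future Work

We determined the optimal real-time error of a fast-sampling processing network with scalar-output sensors, separate processing of samples, and average-load fusion delay. Allowing sensors to inspect their partial results turns a combinatorial design problem into a one-parameter family of convex programs. Threshold rules attain the optimum, and sensors can often relieve the center better by reporting rarely than by switching off.

We have not solved the problem restricted to deadlines, and our lower bound need not be tight when sampling is slow. Joint stopping of vector outputs remains open, because the rearrangement in Lemma 1 is one-dimensional. Several messages per sample and hard limits on the instantaneous fusion load are also natural next steps.

## Appendix A: Proof of Lemma 1

Independence of the increments gives
$$g_j=\sum_{l\le j}\big(\mathbb E[W_l^2;T=l]+p_l(g_j-g_l)\big)+\mathbb E[W_j^2;T>j].$$
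The left side of (3) therefore equals
$$g_j-\sum_{l\le j}p_l(g_j-g_l)-\mathbb E[(W_j-\mu_j)^2;T>j].$$
For the threshold rule $T^*$ with the same law, $\mu_j=0$ by symmetry. So it suffices to show, for all real $\mu$, that
$$\mathbb E[(W_j-\mu)^2;T>j]\ge\mathbb E[W_j^2;T^*>j].\tag{8}$$

Let $\tilde\rho_j$ and $\rho_j$ be the subprobability densities of $W_j$ on $\{T\ge j\}$ and $\{T>j\}$. Stars denote the same objects for $T^*$. For a Borel set $E$ of finite length, let $E^\circ$ be the centered interval of equal length. Write $\rho\prec\rho^*$ if $\int_E\rho\le\int_{E^\circ}\rho^*$ for all such $E$.

We show by induction that $\tilde\rho_j\prec\tilde\rho_j^*$ and $\rho_j\prec\rho_j^*$. The first relation holds for $j=1$, since both densities are the same centered Gaussian.

Suppose $\tilde\rho_j\prec\tilde\rho_j^*$. The density $\rho_j^*$ is the restriction of $\tilde\rho_j^*$ to a centered interval, and has mass $\mathbb P(T>j)$. Hence
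$$\int_E\rho_j\le\min\Big\{\mathbb P(T>j),\int_{E^\circ}\tilde\rho_j^*\Big\}=\int_{E^\circ}\rho_j^* .$$

Next, $\tilde\rho_{j+1}=\mathcal N*\rho_j$ and $\tilde\rho^*_{j+1}=\mathcal N*\rho^*_j$, for a centered Gaussian density $\mathcal N$. Riesz's inequality [17, Thm. 3.7] states that $\int u_1(u_2*u_3)$ does not decrease when nonnegative $u_1,u_2,u_3$ are replaced by their symmetric decreasing rearrangements, denoted by $\sharp$. Thus
$$\int_E\tilde\rho_{j+1}\le\int(\mathcal N*1_{E^\circ})\rho_j^\sharp\le\int(\mathcal N*1_{E^\circ})\rho_j^*=\int_{E^\circ}\tilde\rho_{j+1}^* .$$
For the middle step, $\mathcal N*1_{E^\circ}$ is a positive mixture of indicators of centered intervals. On each such interval $\rho_j^\sharp$ has no more mass than $\rho_j^*$, because $\rho_j\prec\rho_j^*$. This closes the induction.

Now (8) follows from
$$\int(y-\mu)^2\rho_j=\int_0^\infty2r\Big(\mathbb P(T>j)-\int_{\mu-r}^{\mu+r}\rho_j\Big)dr\ge\int y^2\rho_j^* .$$

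For concavity, choose between two threshold rules with an independent coin, and apply (3) to the result. For continuity, note that $(p,q)$ depends continuously on $a\in[0,\infty]^M$. The graph of $p\mapsto q(p)$ is therefore compact. ∎

## Appendix B: Variational Form, Convexity and Duality

*Proof of Lemma 2.* Suppose first that $x_{t-L}$ is known, with $L>D$. The remaining uncertainty is the white driving noise on a window of length $L$. The normalized virtual sensors observe a Hilbert–Schmidt image $\mathcal C$ of this noise, in unit white noise. The posterior variance of the linear functional represented by $\psi$ is
$$\langle\psi,(I+\mathcal C^*\mathcal C)^{-1}\psi\rangle=\sup_u\big\{2\langle\psi,u\rangle-\|u\|^2-\|\mathcal Cu\|^2\big\}.$$
Apply this to each coordinate of $x_t$ and sum. The error equals the supremum in (5) over $U$ supported in $[0,L]$.

Now let $L\to\infty$. For stabilizable $(A,B)$, the Riccati solution started at zero increases to the stabilizing equilibrium in the detectable case, and is unbounded otherwise [18]. The first case gives (5) by continuity of (4). In the second case both sides are infinite, since delays can only increase the error.

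The first bound in (6) follows from (5) by replacing $\int|U|^2$ with the smaller $c\int|U|^2$ and rescaling $U$. The second follows by predicting forward for time $h$. ∎

*Proof of attainment and of Theorem 1, part 3.* Write $G_{ij}=G_i^U(d_{ij}+F)$ and $G_{i,M+1}=0$. Summation by parts gives
$$\sum_jq_{ij}(p_i)G_{ij}=\sum_jI_{ij}(p_i)\,(G_{ij}-G_{i,j+1}).\tag{9}$$
The differences are nonnegative, so (9) is concave in $p_i$ by Lemma 1. Hence (5) is convex in $p$.

As a supremum of continuous functions, (5) is also lower semicontinuous in $(p,F)$. The minima over $p$ are therefore attained. Detectability gives $J^*<\infty$, and monotonicity in $F$ gives $J^*=\min_FV(F)$. ∎

*Proof of Corollary 1.* Add $\nu(\phi(p)-F)$ to the expression in (5). The result is continuous and convex on the compact convex set $\mathcal P^N$, and concave in $(U,\nu)$. Under these conditions Fan's minimax theorem [19] exchanges the minimum and the supremum. The minimum then splits over sensors. By (3) and summation by parts, allowing all stopping indices does not change its value. ∎

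## Appendix C: Proof of Theorem 1, Part 1

Fix a policy, a function $U$ supported in $[0,L]$, and a time $t\ge L$. Put $e=x_t-\hat x_t$. We may assume $\mathbb E|e|^2<\infty$.

**Step 1: A shift that the network cannot see.** For each job $\alpha=(i,k)$ with $k\Delta\le t$, let
$$\theta_\alpha=\sqrt\Delta\,\big(C_iZ_U(t-k\Delta)\big)^\top .$$
Define
$$S=\int_0^tU(t-v)^\top dw_v-\sum_\alpha\theta_\alpha W_\alpha(g_{iM}).$$

Fix a coordinate $l$. Add $\epsilon$ times column $l$ of $U(t-v)$ as a drift to $w$ on $[0,t]$. This moves $x_{t-s}$ by $\epsilon$ times column $l$ of $Z_U(s)$. Also subtract the drift $\epsilon(\theta_\alpha)_l$ from $W_\alpha$ on $[0,g_{iM}]$.

The two changes cancel in (1) for every sample taken by time $t$. Hence $\hat x_t$ is unchanged, and $e_l$ increases by $\epsilon Z_U(0)_{ll}$. The Cameron–Martin formula gives
$$\mathbb Ee_l+\epsilon Z_U(0)_{ll}=\mathbb E\big[e_l\exp(\epsilon S_l-\tfrac12\epsilon^2\mathbb ES_l^2)\big].$$
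Differentiating at zero and summing over $l$ yields $\mathbb E[e^\top S]=\operatorname{tr}Z_U(0)$.

Let $\mathcal H$ be generated by $x_0$, $w$, the seed, all loss variables, and the messages received by $t-F$. Put $\hat S=\mathbb E[S\mid\mathcal H]$. Since $e$ is $\mathcal H$-measurable, expanding $\mathbb E|e-\hat S|^2\ge0$ gives
$$\mathbb E|e|^2\ge2\operatorname{tr}Z_U(0)-\mathbb E|\hat S|^2.\tag{10}$$

**Step 2: Feedback creates no cross terms.** Fix $\alpha=(i,k)$. Let $j=j(\alpha)$ be the number of checkpoints $l$ with $k\Delta+d_{il}\le t-F$. Let $\mathcal E$ be generated by all primitive variables except $W_\alpha$.

Consider the auxiliary run in which job $\alpha$ never transmits. It depends on neither $W_\alpha$ nor $\gamma_\alpha$. Its received messages agree with the true ones until the message of $\alpha$ arrives, so $\alpha$ bases all its decisions on the auxiliary messages. Given $\mathcal E$, the index $T_\alpha$ is therefore a stopping index of $W_\alpha$, through a rule that does not involve $\gamma_\alpha$.

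The field $\mathcal E\vee\mathcal H$ adds to $\mathcal E$ only the message of $\alpha$, or the fact that it has not arrived by $t-F$. Hence
$$\mathbb E[W_\alpha(g_{iM})\mid\mathcal E\vee\mathcal H]=
\begin{cases}
0,&\gamma_\alpha=0,\\
W_\alpha(g_{iT_\alpha}),&\gamma_\alpha=1,\ T_\alpha\le j,\\
\mathbb E[W_\alpha(g_{ij})\mid\mathcal E,\ T_\alpha>j],&\gamma_\alpha=1,\ T_\alpha>j,
\end{cases}$$
with $g_{i0}=0$.

This variable is $\mathcal H$-measurable. In the second case it is computed from the message and $x_{k\Delta}$. In the third, it depends only on the set of paths that survive the first $j$ checkpoints. That set is determined by the seed, $x_{k\Delta}$, and the auxiliary messages received before $k\Delta+\tau_{ij}\le t-F$. In this case those are the true messages.

The variable thus equals $\hat W_\alpha:=\mathbb E[W_\alpha(g_{iM})\mid\mathcal H]$. For another job $\beta=(i',k')$, the process $W_\beta$ is $\mathcal E$-measurable, so
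$$\mathbb E[\hat W_\alpha\hat W_\beta]=\mathbb E[\hat W_\alpha W_\beta(g_{i'M})]=\mathbb E[W_\alpha(g_{iM})W_\beta(g_{i'M})]=0 .$$
Likewise $\hat W_\alpha$ is orthogonal to the stochastic integral in $S$.

Finally, apply Lemma 1 conditionally on $\mathcal E$, and then Jensen's inequality. With $p_\alpha$ the law of $T_\alpha$, this gives
$$\mathbb E\hat W_\alpha^2\le\lambda_iI_{ij}(p_\alpha).$$

**Step 3: Averaging over time.** By Step 2, inequality (10) becomes
$$\mathbb E|x_t-\hat x_t|^2\ge\ell(U)-\Delta\sum_{\alpha=(i,k)}\lambda_iI_{i,j(\alpha)}(p_\alpha)\,|C_iZ_U(t-k\Delta)|^2 .$$
Integrate over $t\in[L,\bar k\Delta]$. Each job with $k<\bar k$ subtracts at most
$$\Delta\lambda_i\sum_jq_{ij}(p_\alpha)\,G_i^U(d_{ij}+F).$$
By (9) this is concave in $p_\alpha$. The bound therefore remains valid when each law is replaced by its average over $k<\bar k$.

Divide by $\bar k\Delta$, and pass to a subsequence along which these averages tend to $\bar p$. The cost is at least
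$$\ell(U)-\sum_{i,j}\lambda_iq_{ij}(\bar p_i)\,G_i^U(d_{ij}+F).$$
The supremum over $U$ is $\Phi(q(\bar p),F)$. By (2), $F\ge\phi(\bar p)$, so the cost is at least $J(\bar p)$. ∎

## Appendix D: Proof of Theorem 1, Part 2

Fix $p$ with $J(p)<\infty$, and write $q=q(p)$ and $F=\phi(p)$. Constants $c$ do not depend on time or on small $\Delta$.

The steady-state filter of Section IV-A, started from the zero estimate, has the form $\sum_{i,j}\int_0^tK_{ij}(t-v)\,dy_{ij}(v)$ for $t\ge D$. Here and in Step 3, sums run over pairs with $q_{ij}>0$. The kernel $K_{ij}(s)$ vanishes for $s<d_{ij}+F$. Since the filter is stable, $|K_{ij}(s)|\le ce^{-s/c}$. Separating the measurement noise from the rest of the error gives
$$J(p)=\lim_{t\to\infty}\mathbb E|e_t^0|^2+\sum_{i,j}\frac{\int|K_{ij}|^2}{\lambda_iq_{ij}},\tag{11}$$
where
$$e_t^0=x_t-\sum_{i,j}\int_0^tK_{ij}(t-v)C_ix_v\,dv.$$
We emulate the virtual sensors with stopped jobs.

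**Step 1: A coarse prediction.** Let $m=\lceil\Delta^{-1/2}\rceil$. Jobs with $k$ divisible by $m$ are *pilots* and always stop at the first checkpoint. For $v$ in the cell $[k\Delta,(k+1)\Delta)$, let $\bar y_i(v)$ be the conditional mean of $C_ix_v$ given the pilots of sensor $i$ received by $k\Delta$. Put $\eta_i(v)=C_ix_v-\bar y_i(v)$. We claim that
$$\|\eta_i(v)\|_{L^6}=O(\sqrt m),\qquad\|\eta_i(v)-\eta_i(k\Delta)\|_{L^2}=O(\sqrt\Delta).\tag{12}$$

Passing to the observable quotient, we may assume for this claim that $(A,C_i)$ is observable. Divide time into unit blocks. Call a block *good* if
$$m\Delta\sum_se^{A^\top s}C_i^\top C_ie^{As}\succeq c_0I,$$
where $s$ runs over the sampling offsets of its pilots that are not lost. By the law of large numbers, the left side tends in probability to $\lambda_i$ times the observability Gramian, uniformly over blocks. For a suitable $c_0>0$, blocks are thus independently bad with probability at most some $\epsilon_\Delta\to0$.

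Suppose that the last good block whose pilots are all due by $k\Delta$ began $R$ time units before $k\Delta$. A pilot has noise variance $1/(\Delta g_{i1})$. Least squares on that block, followed by prediction, therefore has mean squared error at most $cme^{cR}$. If there is no such block, the zero estimate gives the same bound with $R=k\Delta$.

Given the losses, the error of the conditional mean is centered Gaussian, with no larger mean square. Moreover $\mathbb P(R>r)\le\epsilon_\Delta^{\,r-c}$, so $\mathbb Ee^{3cR}$ is bounded for small $\Delta$. The state error at $k\Delta$ thus has $L^6$ norm $O(\sqrt m)$. Over one cell it changes by $O(\Delta\sqrt m+\sqrt\Delta)$ in that norm. This proves (12).

**Step 2: The other jobs.** A job that is not a pilot forms
$$\tilde Y_j=Y_{ikj}-\sqrt\Delta\,g_{ij}\,\bar y_i(k\Delta)=\vartheta g_{ij}+W_{ik}(g_{ij}),\qquad\vartheta=\sqrt\Delta\,\eta_i(k\Delta).$$
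It stops when $|\tilde Y_j|\ge a_{ij}$. By (12), $\|\vartheta\|_{L^6}=O(\Delta^{1/4})$.

Let $\mathcal G$ be generated by the plant path and by the noises and losses of all pilots. Given $\mathcal G$, the other jobs are independent and their drifts $\vartheta$ are fixed. For $X_{ikj}=\tilde Y_j1\{T_{ik}=j\}$ we have
$$\begin{aligned}
\big|\mathbb E[X_{ikj}\mid\mathcal G]-q_{ij}\vartheta\big|&\le c|\vartheta|^3,\\
\big|\mathbb E[X_{ikj}^2\mid\mathcal G]-q_{ij}\big|&\le c\vartheta^2,\\
\big|\mathbb P(T_{ik}=j\mid\mathcal G)-p_{ij}\big|&\le c\vartheta^2.
\end{aligned}\tag{13}$$

To see this, write each expectation under zero drift, with the density $\exp(\vartheta W(g_{ij})-\vartheta^2g_{ij}/2)$. All three are smooth in $\vartheta$. By symmetry of the rule, the first is odd and the other two are even. The first has derivative $q_{ij}$ at zero. Taylor's theorem then covers $|\vartheta|\le1$. For $|\vartheta|>1$, use $|X_{ikj}|\le|\vartheta|g_{ij}+|W_{ik}(g_{ij})|$.

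By the last line of (13), the average load, including pilots, is at most $F+O(\sqrt\Delta)$.

**Step 3: The estimator.** Set $X_{ikj}=0$ for pilots. For $v$ in the $k$-th cell, define
$$\zeta_{ij}(v)=\bar y_i(v)+\frac{\gamma_{ik}X_{ikj}}{\lambda_iq_{ij}\sqrt\Delta},\qquad\hat x_t=\sum_{i,j}\int_0^tK_{ij}(t-v)\zeta_{ij}(v)\,dv .$$
The center knows $\zeta_{ij}(v)$ at time $k\Delta+d_{ij}$. Hence $\hat x_t$ uses only messages received by $t-F$.

Consider the bias $\mathbb E[\zeta_{ij}(v)\mid\mathcal G]-C_ix_v$. Outside pilot cells it equals
$$\eta_i(k\Delta)-\eta_i(v)+O(|\vartheta|^3/\sqrt\Delta),$$
which has $L^2$ norm $O(\Delta^{1/4})$. On pilot cells its norm is $O(\sqrt m)$, and the integral of $|K_{ij}(t-\cdot)|$ over these cells is $O(1/m)$. Minkowski's inequality gives
$$\big\|\mathbb E[x_t-\hat x_t\mid\mathcal G]-e_t^0\big\|_{L^2}=O(\Delta^{1/4}).$$

It remains to bound the conditional variance. Let $\bar K_{ikj}$ be the integral of $K_{ij}(t-\cdot)$ over the $k$-th cell. Distinct jobs are conditionally independent, and within a job at most one $X_{ikj}$ is nonzero. Therefore
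$$\mathbb E\big|\hat x_t-\mathbb E[\hat x_t\mid\mathcal G]\big|^2\le\sum_{i,k,j}\frac{|\bar K_{ikj}|^2\,\mathbb EX_{ikj}^2}{\lambda_iq_{ij}^2\Delta}\le\big(1+O(\sqrt\Delta)\big)\sum_{i,j}\frac{\int|K_{ij}|^2}{\lambda_iq_{ij}} .$$
The last step uses (13) and the Cauchy–Schwarz inequality on each cell.

With (11), we obtain $\limsup_t\mathbb E|x_t-\hat x_t|^2\le J(p)+O(\Delta^{1/4})$. To satisfy (2), increase the fusion delay by some $h=O(\sqrt\Delta)$ and output $e^{Ah}\hat x_{t-h}$. This adds $O(h)$ to the cost. ∎

## Appendix E: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* By convexity, raising the rate of a useful pair by $\delta\in[0,1]$ lowers $\Phi$ by at least $c_1\delta$, for some $c_1>0$.

In case 1, let sensor $i$ report only at checkpoint $j$, with a large threshold $a$. Let $\pi$ be the probability of a report. The new rate is at least $a^2\pi$, and $a^2\pi\to0$ as $a\to\infty$. The load grows by $f_{ij}\pi$. By (6), the new cost is at most
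$$J(p)-c_1a^2\pi+O(\pi),$$
which is below $J(p)$ for large $a$.

In case 2, let the job continue to checkpoint $j+1$, and stop there, when $|W(g_{ij})|<\epsilon$. Let $\pi$ be the probability of this event. The load does not grow. The rate $q_{ij}$ falls by at most $\epsilon^2\pi$, while $q_{i,j+1}\ge\pi(g_{i,j+1}-g_{ij})$. By (6), for small $\epsilon$ the new cost is at most
$$\frac{J(p)-c_1\pi(g_{i,j+1}-g_{ij})}{1-\epsilon^2\pi/g_{ij}}<J(p).$$

For a scalar plant with $B\ne0$, the positive Riccati equilibrium is strictly decreasing in $\Gamma(D)$. The flow (4) is strictly increasing in its initial value and nonincreasing in $\Gamma$. So every pair with $C_i\ne0$ is useful. The last claim follows by applying case 1 to the old optimal design, with the new sensor off. ∎

*Proof of Proposition 1.* With deadline $\tau$, the Riccati equilibrium is $(1+\sqrt{1+\sigma^2g})/g\ge2/g$. Prediction multiplies it by at least $e^{2\tau}=g$, so the cost is at least $2$.

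Now take $\tau_j=j$ and $a_j=r\sqrt{g_j}$. The sequence $W(g_j)/\sqrt{g_j}$ is a stationary Gaussian autoregression with coefficient $e^{-1}$. It almost surely leaves $(-r,r)$, so we can fix $M$ with $\sum_{j\le M}p_j\ge1/2$. Then
$$\sum_jq_je^{-2j}\ge r^2/2 .$$

As $\sigma\to0$, the equilibrium tends to $2/\Gamma(D)$, and (4) becomes linear in $1/P$. Solving it gives
$$\Phi\to\frac2{\sum_jq_je^{-2j}}\le\frac4{r^2}.$$
Choose $r$ large, and then $\sigma$ small. ∎

## Appendix F: Proof of Theorem 3

For $\kappa>0$, put
$$\theta=\Big(\frac{fb}{4\kappa\lambda\sigma^2}\Big)^{1/4},\qquad\text{so that}\quad4\sigma^2\theta=\mathcal D\kappa^{-1/4}.$$

**Lower bounds.** Let $z(u)=3-u$ for $u\le1$, and $z(u)=2e^{(1-u)/2}$ for $u\ge1$. Put $\Psi(u)=\int_u^\infty z^2$. Then
$$\max_{u\ge0}u\Psi(u)=4.\tag{14}$$
Indeed, $u\Psi(u)=4ue^{1-u}$ for $u\ge1$. On $[0,1]$ its derivative is $\Psi(u)-u(3-u)^2\ge4-4=0$.

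Fix any checkpoints and any design, with stopping indices $T_i$ and load $F=f\sum_i\mathbb P(T_i<\infty)$. In (5), use
$$Z_U(s)=\sigma^2\theta\,z\big((s-\tau_c-F)/\theta\big),\qquad U=-Z_U'/\sigma .$$
This is justified by truncating $U$ and passing to the limit. Direct integration gives
$$\ell(U)=\sigma^2(\tau_c+F+4\theta),\qquad G^U(\tau+\tau_c+F)=\sigma^4\theta^3\Psi(\tau/\theta).$$

Write $W(\tau/b)=\sqrt{\theta/b}\,\tilde W(\tau/\theta)$, where $\tilde W$ is a standard Brownian motion, and let $u_i=\tau_{iT_i}/\theta$. Then (5) yields
$$J(p)\ge\sigma^2\tau_c+\mathcal D\kappa^{-1/4}-\sigma^2f\sum_i\mathbb E\Big[\frac{\tilde W(u_i)^2\Psi(u_i)}{4\kappa}-1;\ T_i<\infty\Big].\tag{15}$$

For deadlines, take $\kappa=1$. Each expectation is nonpositive by (14), which proves the first claim.

For general designs, let $R=\sup_{u\ge0}|\tilde W(u)|\sqrt{\Psi(u)}/2$. This is the supremum of an almost surely bounded centered Gaussian process, whose variances are at most one by (14). The Borell–TIS inequality [20, Thm. 2.1.1] gives $\mathbb ER<\infty$ and
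$$\mathbb P(R>\mathbb ER+r)\le e^{-r^2/2}\qquad(r>0).$$

Take $\kappa=2(1+\epsilon)\ln N$. Each expectation in (15) is at most
$$\mathbb E(R^2/\kappa-1)_+=O(N^{-1-\epsilon/2}).$$
This bound does not depend on the checkpoints. The sum is therefore at most $O(N^{-\epsilon/2})=o(\kappa^{-1/4})$. Letting $N\to\infty$ and then $\epsilon\to0$ gives the lower bound on $J_N^*$.

**Upper bound.** Take $\kappa=2\ln N$ and a single checkpoint $\tau=\theta$. Let each job report with probability $\pi=\theta/(fN)$, so that $F=\theta$. The standardized threshold $a$ then satisfies $a^2=(1+o(1))\kappa$. The total information rate is
$$\Gamma\ge N\lambda\frac\theta b\,a^2\pi=\frac{1+o(1)}{4\sigma^2\theta^2}.$$
Hence
$$J(p)=\sigma^2(\tau_c+2\theta)+\frac\sigma{\sqrt\Gamma}\le\sigma^2\tau_c+(4+o(1))\sigma^2\theta,$$
which matches the lower bound. ∎
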